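# The Limits of Safe MPC: A converse theorem for predictive control barrier functions without tightening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Wang, Margellos and Goulart proposed a safe model predictive control (MPC) scheme that minimizes the sum of predicted constraint violations and uses no constraint tightening. Its guarantees rest on one inequality: at each step the value function falls by at least the current violation. We prove a converse. For every horizon $N\ge3$ and bound $R$, we construct one controllable linear plant with polytopic constraints and a purpose-built convex terminal set. Its closed loop reproduces every non-negative solution of the inequality below $R$ under a suitable tie-break rule, and every strict solution under all rules. In a second such instance, under every rule, no set between the predictive safe set and the constraint set is locally asymptotically stable. Moreover, every non-summable disturbance bound allows violations of a prescribed size to recur forever, although the value function is convex and globally Lipschitz. Summable disturbances give summable violations, so this threshold is exact. For a nonlinear plant, the failures of stability and robustness occur for all horizons $N\ge3$ and all terminal sets that contain the origin and lie in the interior of the constraint set.

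## I. Introduction

A controller for a safety-critical system must keep the state within its constraints, and must bring it back after a violation. Predictive control barrier functions (PCBFs) address both tasks with one optimization problem. The state constraints of an MPC problem are softened, the total slack is minimized, and the optimal value $V^*$ serves as a barrier function.

PCBFs were introduced in [2]. There the constraints are tightened along the horizon, which makes the value function decrease strictly and its zero set asymptotically stable. The authors of [2] observe that it is unclear whether the untightened problem returns the state to its zero set. Later work on approximate, robust and distributed PCBFs builds on the tightened formulation [3]–[5], although [5] describes the tightening as mainly technical.

The authors of [1] remove the tightening. Writing $\xi(x)$ for the violation at $x$, they start from
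$$V^*(x(k+1))\le V^*(x(k))-\xi(x(k)).\tag{1}$$
They deduce that the violations are summable. They also state separately that the zero set of $V^*$ is stable and that trajectories converge to a possibly larger safe set $\mathbf M$. One would like to add a rate of recovery, a single safe set that is both stable and attractive, and tolerance to small disturbances.

In this work we show that none of these improvements is possible under the assumptions of [1], even for linear plants with convex data. The reason is that any homeomorphism of a compact Euclidean set that satisfies an inequality of the form (1), with continuous functions, can be embedded in the closed loop of a safe MPC.

The closest negative results are the examples of [6], in which nonlinear MPC has no robustness. Those examples rely on discontinuous value functions, and [6] also shows that stabilizing MPC for linear plants with convex constraints is robust. Our linear instances have convex Lipschitz value functions. They fail because the controller keeps postponing its plan, a behaviour known from economic MPC [7].

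Building a plant to show that an MPC estimate is tight is the approach of [8]. Encoding a given map in a convex program is the subject of [9], [10], and [11] shows that global asymptotic stability of linear MPC is undecidable. Here the form of the objective is fixed, and the invariant terminal set keeps the previous plan available as a competitor at every step. Our terminal set is a convex hull of trajectories, as in [12].

*Contributions:*

- We prove that (1) is a complete description of the closed-loop values and violations. For each $N\ge3$ and $R>0$, one linear instance produces every violation sequence with sum below $R$, under every tie-break rule (Theorem 1).
- For each $N\ge3$ we give a linear instance in which no set between the zero set of $V^*$ and the constraint set is locally asymptotically stable. In this instance, summability is the exact condition on a disturbance bound that guarantees recovery (Theorems 2 and 3). One nonlinear plant shows both failures for all $N\ge3$ and all interior terminal sets containing the origin.
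- For a fixed linear plant, we show that no robustness margin holds uniformly over contractive polytopic terminal sets (Theorem 4).
- We show by a nonlinear example that [1, Theorem 1] fails when $\mathbf M$ is invariant for the closed loop, as [1, Theorem 2] requires.

*Outline:* Section II gives the setting. Section III contains the constructions and the theorems. Section IV works out two small examples, and Section V concludes.

*Notation:* The Euclidean norm is $\|\cdot\|$, and $|x|_S$ is the distance from $x$ to $S$. We write $\operatorname{Int}$ for the interior and $\operatorname{conv}$ for the convex hull. Closed-loop states are written $x(k)$ and predicted states $x_i$. For a map $g$, we abbreviate its $k$-th iterate at $z$ to $g^kz$.

## II. Preliminaries

### A. Problem formulation

Consider $x(k+1)=f(x(k),u(k))$ with continuous $f$ and inputs in a polytope $\mathbb U$. The constraint set is a polytope $\mathbb X=\{x\in\mathbb R^n:c(x)\le0\}$, where $c$ is a maximum of finitely many affine functions. The violation is $\xi(x)=\max\{0,c(x)\}$. A *terminal set* is a compact set $\mathbb X_f\subseteq\mathbb X$ that is positively invariant under some feedback with values in $\mathbb U$.

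After elimination of the slack variables, the safe MPC problem of [1] is
$$V^*(x)=\min\{J(x,\mathbf u):\mathbf u\in\mathbb U^N,\ x_N\in\mathbb X_f\},\qquad J(x,\mathbf u)=\sum_{i=0}^{N-1}\xi(x_i),\tag{2}$$
where $x_0=x$ and $x_{i+1}=f(x_i,u_i)$. The predictive safe set is $\mathbb X^0_{MPC}=\{x:V^*(x)=0\}$. Every instance of (2) below is feasible on all of $\mathbb R^n$, and its predictive safe set has non-empty interior. The assumptions of [1] therefore hold.

An *optimal input* is the first element of a minimizer of (2). A *rule* selects an optimal input at each state. We prove statements about "every rule" by showing that the optimal input is unique along the trajectory concerned. These statements therefore also cover selections with memory, and safety filters that choose among optimal inputs.

**Definition II.1 (Regular instance).** An instance of (2) is *regular* if:

- $f(x,u)=Ax+Bu$, with $(A,B)$ controllable and $A$ nilpotent;
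- $\mathbb X$, $\mathbb U$ and $\mathbb X_f$ are convex and contain the origin in their interiors;
- $A\mathbb X_f\subseteq\mathbb X_f$;
- $V^*$ is finite, convex and Lipschitz on $\mathbb R^n$.

### B. Convergence and stability

**Lemma II.1 ([1, proof of Lemma III.5]).** *Inequality (1) holds under every rule. In particular, $\sum_k\xi(x(k))\le V^*(x(0))$.*

This follows by shifting an optimal plan and appending the terminal feedback. It is the only result of [1] that we use.

**Definition II.2.** A set $S$ is *stable* if for every $\epsilon>0$ there is $\delta>0$ such that $|x(0)|_S<\delta$ implies $|x(k)|_S<\epsilon$ for all $k$. It is *locally asymptotically stable* if, in addition, $|x(k)|_S\to0$ whenever $|x(0)|_S$ is sufficiently small.

### C. Dissipative models

**Definition II.3 (Model).** A *model* with bound $R>0$ consists of a non-empty compact set $Z\subseteq\{z\in\mathbb R^d:\|z\|\le1/2\}$, a homeomorphism $g:Z\to Z$, and continuous functions $v,\ell:Z\to[0,R]$ with
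$$\gamma(z):=v(z)-\ell(z)-v(gz)\ge0\quad\text{for all }z\in Z.$$
A point $z$ is *strict* if $\gamma(g^kz)>0$ for all $k\ge-1$. The model is *Lipschitz* if $g$, $g^{-1}$, $v$ and $\ell$ are Lipschitz.

The bound $\|z\|\le1/2$ is only a normalization. If $z$ is strict, then so is $gz$.

**Definition II.4 (Realization).** An instance *realizes* a model through a continuous injection $\iota:Z\to\mathbb R^n$ if, for all $z\in Z$:

1. $\xi(\iota(z))=\ell(z)$ and $V^*(\iota(z))\le v(z)$;
2. some optimal input at $\iota(z)$ leads to $\iota(gz)$, and it is the only optimal input when $z$ is strict.

## III. Limits of Safe MPC

We first realize every model, and then choose models that exclude each improvement.

### A. Realization of dissipative models

**Lemma III.1.** *For every model and every $N\ge3$, some regular instance with horizon $N$ realizes the model with $V^*\circ\iota=v$. Its plant and its sets $\mathbb X,\mathbb U$ depend only on $d$, $N$ and $R$. If the model is Lipschitz, so is $\iota$.*

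*Proof.* **The plant.** An input is a block $u=(p,q,y)\in\mathbb R^{d+2}\times\mathbb R^{d+2}\times\mathbb R$. The state lists the last $N$ inputs, oldest first, as blocks $(p_i,q_i,y_i)$, $i=1,\dots,N$. One step deletes the first block and appends $u$. This plant is linear and controllable, and $A^N=0$. With $b=2R+4$, put
$$c(x)=\max\Big\{|y_N|+\|p_N-q_{N-1}\|_1,\ \frac{\|x\|_\infty}{b}\Big\}-1,\qquad \mathbb U=\{u:\|u\|_\infty\le b\}.\tag{3}$$
Thus each input announces a label $q$, and the next input is penalized if it does not repeat that label in $p$.

**The terminal set.** Define a unit vector $\mu(z)$ and a label $\lambda(z)$ by
$$\mu(z)=\big(z,\sqrt{1-\|z\|^2}\big),\qquad\lambda(z)=\big(\mu(z),\,2+v(z)-\ell(z)\big).$$
Define the blocks
$$\begin{aligned}e(z)&=\big(\lambda(z),\ \lambda(gz),\ 1+\ell(gz)\big),\\ e'(z)&=\big(\lambda(gz),\ 0,\ 1+v(z)-\ell(z)-\ell(gz)\big),\\ o&=(0,0,1).\end{aligned}$$
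Here $v(z)-\ell(z)-\ell(gz)\ge v(gz)-\ell(gz)\ge0$. Let $P(z)=(e(z),e'(z),o,0,\dots,0)$, with $N$ blocks, and let $Q=\{x:\|x\|_1\le1/2\}$. Set
$$\mathbb X_f=\operatorname{conv}\Big(Q\cup\{P(z),\,AP(z),\,A^2P(z):z\in Z\}\Big).\tag{4}$$

This set is compact and convex, and has the origin in its interior. It is invariant under $A$, since $AQ\subseteq Q$ and $A^3P(z)=0$. Every generator in (4) has $\|x\|_\infty\le b/2$. Each $A^jP(z)$ has $p_N=q_{N-1}=0$ and $y_N\in\{0,1\}$, and $c\le-1/2$ on $Q$. Hence $\mathbb X_f\subseteq\mathbb X$ and $\mathbb X_f\subseteq\mathbb U^N$.

The terminal state of a plan is the plan itself, $x_N=\mathbf u$. Therefore
$$V^*(x)=\min_{\mathbf u\in\mathbb X_f}J(x,\mathbf u)\quad\text{for all }x\in\mathbb R^n.\tag{5}$$
The function $J$ is jointly convex and piecewise affine. So $V^*$ is convex and Lipschitz, and the instance is regular.

**A candidate plan.** Put $\iota(z)=(e(g^{-N}z),\dots,e(g^{-1}z))$. The newest block has $q_N=\lambda(z)$, so $\iota$ is injective. It is continuous, and it is Lipschitz for a Lipschitz model. Consecutive labels match, so $\xi(\iota(z))=\ell(z)$.

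Apply the plan $P(z)$ at $\iota(z)$. Its first input leads to $\iota(gz)$. The successive violations are $\ell(z)$, $\ell(gz)$ and $v(z)-\ell(z)-\ell(gz)$, followed by zeros. Its cost is therefore $v(z)$.

**Optimality.** Fix $z$, and let $\mathbf u\in\mathbb X_f$ be any plan, with blocks $(p_i,q_i,y_i)$. From the initial state $\iota(z)$, (3) gives
$$\xi(x_1)\ge y_1+\|p_1-\lambda(z)\|_1-1,\qquad\xi(x_2)\ge y_2-1.$$
Both terms occur in $J$, because $N\ge3$. The vector $\nu=(\mu(z),1)$ has $\|\nu\|_\infty\le1$, so
$$\|p_1-\lambda(z)\|_1\ge\nu^\top(\lambda(z)-p_1)=3+v(z)-\ell(z)-\nu^\top p_1.$$
Adding $\xi(x_0)=\ell(z)$, we obtain
$$J(\iota(z),\mathbf u)\ge v(z)+h(\mathbf u),\qquad h(\mathbf u):=1+y_1+y_2-\nu^\top p_1.\tag{6}$$

The function $h$ is affine, and $h\ge1/2$ on $Q$. For $z'\in Z$, substitution gives
$$\begin{aligned}h(P(z'))&=1-\mu(z)^\top\mu(z'),\\ h(AP(z'))&=1-\mu(z)^\top\mu(gz')+\gamma(z'),\\ h(A^2P(z'))&=2.\end{aligned}$$
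These values are non-negative, so $h\ge0$ on $\mathbb X_f$. By (6), $P(z)$ is optimal and $V^*(\iota(z))=v(z)$.

The map $\mu$ is an injection into the unit sphere. If $\gamma(g^{-1}z)>0$, then $P(z)$ is the only generator at which $h$ vanishes. It is then the only such point of $\mathbb X_f$, and so the only optimal plan. ∎

**Remarks.** The optimal plan follows the model for one step and then incurs all the remaining violation at once. One step later, the controller can either finish that plan or follow the model once more. Following the model saves $\gamma(z)$, so along a strict orbit the plan is never finished.

For nonlinear plants, one construction serves all horizons and all interior terminal sets containing the origin.

**Lemma III.2.** *For every model there is a continuous plant with $d+2$ states, $\mathbb U=[0,1]$ and $c(x)=\|x\|_\infty-1$ that realizes the model for every $N\ge3$ and every terminal set with $0\in\mathbb X_f\subset\operatorname{Int}(\mathbb X)$. The map $\iota$ does not depend on $N$ or $\mathbb X_f$, and it is Lipschitz if the model is.*

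*Proof.* By Tietze's theorem, extend the data to continuous maps $g:\mathbb R^d\to[-1,1]^d$ and $v,\ell:\mathbb R^d\to[0,R]$. Let $\alpha(t)=\min\{1,2|t|\}$ and $\tau(t)=\max\{0,2t-1\}$. For $x=(z,t,y)$, define
$$\begin{aligned}z^+&=\alpha(ut)\,g(z),\qquad t^+=ut,\\ y^+&=\alpha(t)+\tau(ut)\,\ell(gz)+\big(\tau(t)-\tau(ut)\big)\,v(gz).\end{aligned}\tag{7}$$
Two zero inputs take any state to the origin, which is an equilibrium. Hence (2) is feasible everywhere. Zero inputs also show that $\mathbb X^0_{MPC}$ contains $\{x\in\mathbb X:t\le1/2\}$.

Consider a feasible plan from $(z,t,y)$ with $z\in Z$ and $1/2<t\le1$. The numbers $\tau_i=\tau(t_i)$ are non-increasing. The terminal constraint gives $1>y_N\ge\alpha(t_{N-1})$, so $\tau_{N-1}=0$. Only the coordinate $y$ can violate its constraint.

If $\tau_{i-1}>0$, then $\alpha(t_j)=1$ for all $j\le i-1$, and $z_{i-1}=g^{i-1}z$. Consequently
$$\xi(x_i)=\tau_i\,\ell(g^iz)+(\tau_{i-1}-\tau_i)\,v(g^iz).$$
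If $\tau_{i-1}=0$, both sides of this equation vanish. Summing over $i$ gives
$$J=\xi(x_0)+\sum_{j=1}^{N-1}(\tau_{j-1}-\tau_j)\,C_j,\qquad C_j=\sum_{i=1}^{j-1}\ell(g^iz)+v(g^jz).\tag{8}$$

The weights in (8) are non-negative and sum to $\tau_0$. Also $C_j-C_{j+1}=\gamma(g^jz)\ge0$. The feasible plan $(1,\dots,1,0,0)$ puts all the weight on $C_{N-1}$, so it is optimal. If $\gamma(gz)>0$, then $C_1>C_{N-1}$. Every optimal plan then has $\tau_1=\tau_0$, which forces $u_0=1$.

Take $\iota(z)=(z,1,1+\ell(z))$. Then $\xi(\iota(z))=\ell(z)$, and the input $1$ leads to $\iota(gz)$. Finally, $V^*(\iota(z))\le\ell(z)+C_1\le v(z)$. ∎

### B. Convergence of the MPC formulation

Call $\big(V^*(x(k)),\xi(x(k))\big)_{k\ge0}$ the *record* of a closed-loop trajectory.

**Theorem 1.** *For every $N\ge3$ and $R>0$ there is one regular instance with horizon $N$ and the following properties.*

*(a) Under a suitable rule, the records with $V^*(x(0))\le R$ are exactly the non-negative sequences $(v_k,\ell_k)_{k\ge0}$ that satisfy*
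$$v_0\le R,\qquad v_{k+1}\le v_k-\ell_k\quad(k\ge0).\tag{9}$$

*(b) If all inequalities in (9) are strict, some initial state has this record under every rule.*

*(c) For every non-negative sequence with $\sum_k\ell_k<R$, some initial state gives $\xi(x(k))=\ell_k$ for all $k$ under every rule.*

*Property (c) also holds for one nonlinear plant with three states, for all $N\ge3$ and all terminal sets with $0\in\mathbb X_f\subset\operatorname{Int}(\mathbb X)$.*

*Proof.* Let $\Sigma=\{0,1\}^{\mathbb N}$. Binary expansion, scaled by $R$, gives a continuous surjection $\beta:\Sigma\to[0,R]$. Let $Z$ be the set of two-sided sequences $z=(a_k,b_k)_{k\in\mathbb Z}$ in $\Sigma^2$ with
$$\beta(a_{k+1})\le\beta(a_k)-\beta(b_k)\quad\text{for all }k\in\mathbb Z.$$
This is a closed subset of a countable product of two-point spaces. That product is homeomorphic to the Cantor set, so we may identify $Z$ with a compact subset of $[0,1/2]$.

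Let $g$ be the left shift, and put $v(z)=\beta(a_0)$ and $\ell(z)=\beta(b_0)$. This is a model with $d=1$. Realize it by Lemma III.1.

Given a solution of (9), extend it by $(v_k,\ell_k)=(R,0)$ for $k<0$, and choose binary expansions of all its terms. We obtain $z\in Z$ with $v(g^kz)=v_k$ and $\ell(g^kz)=\ell_k$.

Since $\iota$ is injective, a single rule can send $\iota(z')$ to $\iota(gz')$ for all $z'\in Z$. Under that rule, $\iota(z)$ has the given record. Conversely, every record with $V^*(x(0))\le R$ satisfies (9) by Lemma II.1. This proves (a).

If the inequalities in (9) are strict, then $z$ is strict, because $\gamma(g^{-1}z)=R-v_0>0$. This proves (b).

For (c), apply (b) with $v_k=\sum_{j\ge k}\ell_j+\eta2^{-k}$, where $0<\eta<R-\sum_j\ell_j$. Realizing the same model by Lemma III.2 proves the last statement. ∎

**Remarks.** Theorem 1 excludes every rate of recovery, even a rate that depends on the instance. A trajectory may violate the constraints at every step. It may also satisfy them for any prescribed time and then violate them by almost $R$. By (b), $V^*$ may converge to any value in $[0,R)$.

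The condition $N\ge3$ is necessary. For $N\le2$, (1) gives $V^*(x(1))\le\xi(x(1))$, and hence $V^*(x(2))=0$.

### C. Stability of the MPC formulation

The next model is built on the textbook circle map whose fixed point attracts from one side and repels on the other. Let $s\in[0,1]$ and $r\in[0,1]$, with $r=0$ and $r=1$ identified. We regard $(s,r)$ as the point $\frac{1+s}{4}(\cos2\pi r,\sin2\pi r)$ of a planar annulus $Z$. This identification is bi-Lipschitz.

With $\rho(r)=\min\{r,1-r\}$ and $\chi(r)=\max\{0,\min\{r,\tfrac12-r\}\}$, define
$$\begin{aligned}g(s,r)&=\Big(s-\tfrac12\rho(r)\,s(1-s),\ \ r+\tfrac12\rho(r)\Big),\\ v(s,r)&=Rs,\qquad\ell(s,r)=\tfrac R4\,\chi(r)\,s(1-s).\end{aligned}\tag{10}$$

**Lemma III.3.** *Equations (10) define a Lipschitz model in which all points with $0<s<1$ and $0<r<1$ are strict. For an orbit $(s_k,r_k)$ with $0<s_0\le1/2$:*

*(i) if $1/2\le r_0<1$, then $\ell=0$ along the orbit, and the orbit converges to $(s_\infty,0)$ with $s_0/2\le s_\infty\le s_0$;*

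*(ii) if $0<r_0<1/5$, the orbit visits a point with $\ell\ge Rs_0/80$, and later enters the region $1/2\le r<1$.*

*Proof.* The second component of $g$ is a circle homeomorphism with slopes $3/2$ and $1/2$. The first is Lipschitz in $r$, fixes $s=0$ and $s=1$, and has derivative in $[3/4,5/4]$ with respect to $s$. Thus $g$ is a bi-Lipschitz homeomorphism. The functions $v$ and $\ell$ are also Lipschitz.

Since $\chi\le\rho$, we have $\gamma\ge\frac R4\rho(r)s(1-s)$. This is positive on $\{0<s<1,\ 0<r<1\}$, a set that is invariant under $g$ and $g^{-1}$.

Along an orbit, $0\le s_k-s_{k+1}\le s_0(r_{k+1}-r_k)$. Therefore
$$s_0\big(1-(r_k-r_0)\big)\le s_k\le s_0.\tag{11}$$
In case (i), $1-r_k$ halves at each step and $\chi(r_k)=0$. The claim follows from (11).

In case (ii), $r_k$ is multiplied by $3/2$ until it enters $[1/2,1)$. At the first time $T$ with $r_T\ge1/5$, we have $r_T<3/10$, so $\chi(r_T)\ge1/5$. By (11), $s_0/2\le s_T\le1/2$. Hence
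$$\ell(s_T,r_T)\ge\frac R4\cdot\frac15\cdot\frac{s_0}2\cdot\frac12=\frac{Rs_0}{80}.\qquad∎$$

**Theorem 2.** *For every $N\ge3$ there is a regular instance with horizon $N$ in which, under every rule, no set $S$ with $\mathbb X^0_{MPC}\subseteq S\subseteq\mathbb X$ is locally asymptotically stable. The same holds for one nonlinear plant with four states, for all $N\ge3$ and all terminal sets with $0\in\mathbb X_f\subset\operatorname{Int}(\mathbb X)$.*

*Proof.* Realize (10) by Lemma III.1 or Lemma III.2, and suppose that such a set $S$ is locally asymptotically stable. Since $v(0,0)=0$, we have $\iota(0,0)\in S$.

Take $s_0>0$ close to $0$ and $r_0<1$ close to $1$. Then $\iota(s_0,r_0)$ is close to $S$. By Lemma III.3(i), its trajectory converges to $\iota(s_\infty,0)$ with $0<s_\infty\le1/2$. Hence $|\iota(s_\infty,0)|_S=0$.

The states $\iota(s_\infty,r)$ therefore approach $S$ as $r\downarrow0$. By Lemma III.3(ii), each of their trajectories reaches a violation of at least $Rs_\infty/80$. Since $c$ is Lipschitz and $S\subseteq\mathbb X$, each reaches a distance from $S$ that has a positive lower bound independent of $r$. This contradicts stability. ∎

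### D. Robustness of the MPC formulation

We now add a disturbance to the closed loop under a rule $\kappa$:
$$x(k+1)=f\big(x(k),\kappa(x(k))\big)+w(k),\qquad\|w(k)\|\le\epsilon_k.\tag{12}$$

**Theorem 3.** *(a) In every regular instance, $\sum_k\epsilon_k<\infty$ implies $\sum_k\xi(x(k))<\infty$ along (12).*

*(b) For every $K>0$, the instances of Theorem 2 can be chosen with the following property. Let $(\epsilon_k)$ be any non-negative sequence with $\sum_k\epsilon_k=\infty$. Then there are initial states in $\mathbb X$, with $V^*(x(0))$ and $|x(0)|_{\mathbb X^0_{MPC}}$ arbitrarily small, and disturbances satisfying (12), such that under every rule*
$$\xi(x(k))\ge K\quad\text{for infinitely many }k.$$
*Without disturbances, the trajectories from these states never leave $\mathbb X$.*

*Proof.* (a) Let $L$ be a Lipschitz constant of $V^*$. Lemma II.1 gives
$$V^*(x(k+1))\le V^*(x(k))-\xi(x(k))+L\epsilon_k.$$
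Summing over $k$ proves the claim.

(b) Take $R=320K$ in (10). On $Z$, use the sum of the distance in $s$ and the circle distance in $r$. Let $\Lambda$ be a Lipschitz constant of $\iota$ for this metric, and put $\delta_k=\epsilon_k/\Lambda$.

We construct strict points $z(k)$ such that $z(k+1)$ is within $\delta_k$ of $gz(k)$. We then set $x(0)=\iota(z(0))$ and
$$w(k)=\iota(z(k+1))-\iota(gz(k)).$$
This disturbance satisfies (12), and $x(k)=\iota(z(k))$ under every rule.

Start at any point with $0<s\le1/2$ and $1/2\le r<1$. Taking it close to $(0,0)$ gives the claims about $x(0)$, by Definition II.4 and Lemma III.3(i). Write $gz(k)=(s^+,r^+)$, and proceed in three phases.

**Phase 1: raise $s$.** Choose $z(k+1)=(\min\{1/2,\,s^++\delta_k\},\ r^+)$.

Suppose this were continued forever. The distance $1-r$ would halve at each step, so the losses $s-s^+$ would be summable. Since $\sum_k\delta_k=\infty$, the cap $1/2$ would be reached infinitely often. Summability of the losses would then give $s^+\to1/2$. Moreover, $\delta_k\ge2(1-r^+)$ would hold infinitely often, because the right-hand side is summable. Hence there is a step at which
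$$s^+\ge1/4,\qquad1-r^+<1/5,\qquad2(1-r^+)\le\delta_k.$$

**Phase 2: cross $r=0$.** At that step, choose $z(k+1)=(s^+,1-r^+)$ instead. Its distance from $(s^+,r^+)$ is $2(1-r^+)\le\delta_k$.

**Phase 3: apply no disturbance.** By Lemma III.3(ii), the orbit reaches a violation of at least $R/320=K$. It then returns to the region $0<s\le1/2$, $1/2\le r<1$.

The remaining $\delta_k$ still have infinite sum, so the three phases can be repeated indefinitely. All points visited are strict. ∎

**Remarks.** Part (b) applies to $\epsilon_k=\epsilon/(k+1)$ for any $\epsilon>0$. The disturbance can thus be arbitrarily small, tend to zero and have finite energy. In both constructions $c+1$ is a norm with unit ball $\mathbb X$, so a violation of $K$ places the state outside $\operatorname{Int}((1+K)\mathbb X)$.

Tightening removes this failure on the same linear instance. For $N\ge4$ we have $c\le-1/2$ on the set (4). Replace $\xi(x_i)$ in (2) by $\max\{0,c(x_i)+i\Delta\}$, with any $0<\Delta\le1/(2N)$. The resulting value function $V_\Delta$ is Lipschitz, with constant $L$ say. As in [2], shifting a plan lowers each slack by $\Delta$ or to zero, and the appended slack is zero. Therefore
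$$V_\Delta(x(k+1))\le\max\{0,V_\Delta(x(k))-\Delta\}+L\|w(k)\|.$$
Since $\xi\le V_\Delta$, a disturbance that tends to zero now gives violations that tend to zero.

The set (4) is only required to be convex and invariant. The last theorem shows that asking for a contractive polytope does not give a uniform margin.

**Theorem 4.** *Fix $N\ge3$ and $K>0$, and take the linear plant and the sets $\mathbb X,\mathbb U$ of Theorem 3(b). For every $\epsilon>0$ there are $\theta<1$ and a polytopic terminal set $F$ with*
$$0\in\operatorname{Int}(F),\qquad F\subset\operatorname{Int}(\mathbb X),\qquad AF\subseteq\theta F,$$
*for which the following holds. Some initial state with $V^*(x(0))<\epsilon$ and some disturbance with $\|w(k)\|\le\epsilon$ produce a violation greater than $K/2$ under every rule.*

*Proof.* Let $\mathbb X_f$ be the set (4). Theorem 3(b), with $\epsilon_k=\epsilon$, gives a reference trajectory with $V^*(x(0))<\epsilon$ and $\xi(x(T))\ge K$ for some $T$. The optimal input is unique at each of its states. Keep this initial state and this disturbance.

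For $0<\theta<1$, choose a polytope $G$ with $\theta\mathbb X_f\subseteq G\subseteq\mathbb X_f$. This is possible because $0\in\operatorname{Int}(\mathbb X_f)$. Put
$$F_\theta=\operatorname{conv}\bigcup_{j=0}^{N-1}\theta^{N-j}A^jG.$$
Since $A^N=0$ and $A\mathbb X_f\subseteq\mathbb X_f$, we have
$$AF_\theta\subseteq\theta F_\theta,\qquad\theta^{N+1}\mathbb X_f\subseteq F_\theta\subseteq\theta\mathbb X_f\subset\operatorname{Int}(\mathbb X).$$
As in (5), the feasible plans for this terminal set are the points of $F_\theta$.

Let $\theta\to1$ and $x_\theta\to x$, and let $\mathbf u_\theta$ minimize $J(x_\theta,\cdot)$ over $F_\theta$. For every $\mathbf u\in\mathbb X_f$,
$$J(x_\theta,\mathbf u_\theta)\le J(x_\theta,\theta^{N+1}\mathbf u).$$
Hence every limit point of $\mathbf u_\theta$ minimizes $J(x,\cdot)$ over $\mathbb X_f$, and the optimal values converge. If the optimal input at $x$ is unique, the first inputs converge to it, by compactness.

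By induction on $k\le T$, for any sequence $\theta\to1$ and any choice of rules, the closed-loop states converge to the reference states. So for all $\theta$ close enough to $1$, the initial value is below $\epsilon$ and every rule gives $\xi(x(T))>K/2$. ∎

## IV. Examples

Both examples use the terminal set $\mathbb X_f=\{0\}$ and can be checked by hand.

### A. Linear Example

When optimal inputs are not unique, small disturbances can accumulate in $V^*$ even for a small linear program. Consider two delay lines, with state $x=(a,b)\in\mathbb R^3\times\mathbb R^3$ and
$$a^+=(u_a,a_1,a_2),\qquad b^+=(u_b,b_1,b_2).$$
Take $N=4$, $\mathbb U=[-1,1]^2$ and $c(x)=\max\{a_3+b_2-b_1,\ \|x\|_\infty/2\}-1$. The terminal constraint forces every input after the first to be zero.

At $\bar x(s)=(1,1,1,s,s,s)$, with $0\le s\le1$, the cost is
$$\max\{0,s-u_b\}+\max\{0,u_b\}.$$
Thus $V^*(\bar x(s))=s$, and an input in $\mathbb U$ is optimal exactly when $0\le u_b\le s$.

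Consider the safety filter that applies the optimal input closest to a desired input. Start at $\bar x(0)\in\mathbb X^0_{MPC}$, with desired input $(1,1)$. At $\bar x(s)$ the filter applies $(1,s)$, which holds the state in place. For any positive integer $T$, the disturbance $(0,0,0,1,1,1)/T$ therefore moves the state to $\bar x(1)$ in $T$ steps, with no violation.

If the desired input now changes to $(1,0)$, the filter accepts it, and the next violation equals $1$. Its size does not depend on $T$.

### B. Nonlinear Example

Let $\mathbf M$ be the set of states whose closed-loop trajectories stay in $\mathbb X$. Theorem 1 of [1] states that trajectories converge to a certain set, and Theorem 2 of [1] states that this set is contained in $\mathbf M$. We show that these statements cannot both hold in general.

Use the plant (7), with $\mathbb X=[-1,1]^3$, $\mathbb U=[0,1]$, any $N\ge3$, and
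$$g(z)=z/2,\qquad\ell(z)=|z|,\qquad v(z)=1+4|z|.$$
Break ties by minimizing $\|\mathbf u\|$, as suggested in [1]. The derivation of (8) applies whenever $|z|\le1$ and $1/2<t\le1$, and here $\gamma(z)=|z|$.

Consider a state in $\mathbb X$ with $t>1/2$.

- If $z\ne0$, then (7) gives $y^+>1$ for every input.
- If $z=0$, then all $C_j$ equal $1$, so all feasible plans have the same cost. The rule selects $\mathbf u=0$, and $y^+=1+\tau(t)>1$.

Hence $\mathbf M\subseteq\{x:t\le1/2\}$.

From $x(0)=(1,1,1)$, however, the unique optimal input is always $1$. The trajectory is
$$x(k)=(2^{-k},\ 1,\ 1+2^{-k}),\qquad k\ge1,$$
and its distance from $\mathbf M$ is always at least $1/2$.

The argument in [1] uses invariance of limit sets, which fails here because the closed-loop map is discontinuous at the limit $(0,1,1)$. That point can be held in place by the input $1$. The example therefore does not contradict convergence to the maximal *control* invariant subset of $\mathbb X$, which is how [4] reads the result.

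## V. Conclusion

For $N\ge3$, the decrease inequality of [1] is a complete description of the values and violations that safe MPC without tightening can produce, already for convex problems with linear dynamics. Under the assumptions of [1], summability cannot be strengthened to a rate, and the stability and convergence statements cannot be merged into asymptotic stability. For regular instances, summable disturbance bounds are exactly those that guarantee recovery in general.

Our linear instances have dimension proportional to $N$ and use purpose-built terminal sets. They do not exclude a positive, instance-dependent margin for a linear plant with a fixed contractive terminal set, such as a level set of a strict quadratic Lyapunov function. For nonlinear plants, Theorems 2 and 3 show that neither a longer horizon nor the choice of an interior terminal set containing the origin is enough in general.
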